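# Infinite P-log and the axioms of set theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baral, Gelfond and Rushton defined P-log over finite domains and expected Sato's construction to carry it to infinite ones. They also planned to base it on CR-Prolog. We determine which axioms these extensions need, for finite programs over infinite sorts whose random attributes have finite ranges.

With Answer Set Prolog as the logical part, ZFC proves all the measurability that the construction requires. This fails once we allow either consistency-restoring rules, with subset-minimal and possibly infinite supports, or universal conditions in rule bodies. Consider programs with rational probabilities that use one of these constructs and have exactly one possible world for each outcome of their random selections. They all admit a countably additive probability respecting those selections if and only if some real is random over Gödel's universe $L$. This statement is independent of ZFC. With both constructs and real probabilities, the statement that every query has an upper probability is equiconsistent with an inaccessible cardinal.

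We also show that a finitely additive uniform selection from an infinite range can always be averaged over the other selections exactly when it is a medial limit. Finally, for rational programs using at most one of the two constructs, we give a measure whose values on queries cannot be changed by forcing.

## 1 Introduction

This paper asks whether P-log can be given a semantics over infinite domains.

A P-log program (Baral et al. 2009) has a logical part, whose answer sets are its possible worlds, and a probabilistic part, which gives the causal probabilities of its random selections. The original definition covers finitely many selections, so it cannot describe a process that runs forever. Its authors announced two extensions. The first was to admit infinite Herbrand domains by the method of Sato (1995), a step they regarded as theoretically unproblematic. The second was to replace Answer Set Prolog by CR-Prolog (Balduccini and Gelfond 2003), in which a minimal set of exceptional assumptions may be used to restore consistency.

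Sato's method replaces the random selections by independent switches. The probability of a query is the measure of the set of switch settings that make it true. For this to make sense, that set must be measurable. Measurability has been proved for least models, and for well-founded models (Riguzzi 2016). It is natural to expect the same for answer sets, at least when every setting yields exactly one of them.

We confirm this expectation for Answer Set Prolog. We then show that, for CR-Prolog, the usual axioms of set theory (ZFC) can neither prove nor refute it. The same happens without CR-Prolog if a rule may contain a universal condition, as in

$$good(S) \leftarrow \forall N\ next(S,N).$$

Over a finite sort this condition is just a conjunction, and answer set solvers accept it as a conditional literal.

In each case we identify the exact assumption needed. The terms in the table are defined in Sections 2–4.

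| Programs | Requirement | Equivalent assumption |
|---|---|---|
| Answer Set Prolog | all are measurable | none beyond ZFC |
| One construct, rational probabilities | all categorical ones have an admissible measure | some real is random over $L$ |
| One construct, rational probabilities | all are measurable | almost every real is random over $L$ |
| Both constructs, real probabilities | all queries have upper probabilities | all $\boldsymbol\Sigma^1_3$ sets are Lebesgue measurable |
| Answer Set Prolog, one infinite range, real probabilities | an adequate lottery exists | a medial limit exists |

The second row concerns every countably additive semantics that respects the selections, however it is constructed. The fourth has the consistency strength of an inaccessible cardinal. Numerical answers are affected too. We give one program, using only fair coins, whose query has probability $1/2$ in one model of ZFC, probability $0$ in a second, and no probability in a third.

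The set theory we use is classical. Our contribution is the semantics, the exact match between its variants and these axioms, and a modified measure that avoids the dependence. The programs that prove necessity are built for that purpose, and we do not suggest that they occur in applications. All independence claims assume that ZFC is consistent.

Sections 2 and 3 give the syntax and semantics. Section 4 states the equivalences, and Section 5 gives the modified measure. Section 6 discusses related work and Section 7 concludes. Proofs are in Appendix I, and the results we take from set theory are stated in Appendix II.

## 2 Syntax of infinite P-log

A *program* is a finite set of statements of the following kinds.

**(i) Declarations.** A sort is a finite set or a decidable infinite set of ground terms. Our examples need only one infinite sort, $nat=\{0,s(0),\dots\}$. Except in Section 4.4, every random attribute has a finite range. Its arguments may range over infinite sorts.

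**(ii) Regular part.** This consists of rules of Answer Set Prolog without disjunction, including denials.

**(iii) Random selections and pr-atoms.** These have the forms

$$[r]\ random(a:\{X:p(X)\})\leftarrow K. \qquad\qquad pr_r(a=y\mid_c B)=v.$$

Here $a$ is an attribute term. If $K$ holds, the value of $a$ is drawn from its *dynamic range*, the set of its values that satisfy $p$. Values not covered by an applicable pr-atom share the remaining probability equally. A program is *rational* if all its numbers $v$ are rational.

**(iv) Observations and actions.** These are statements $obs(l)$ and $do(a=y)$.

We study two further constructs.

**(v) Universal conditions.** The body of a regular rule may contain $\forall X\, l(X)$, where $l(X)$ is a literal. Grounding replaces it by the set of all its instances.

**(vi) Consistency-restoring rules.** A *cr-rule* $l\stackrel{+}{\leftarrow}B$ is a rule that may be used only when it is needed for consistency.

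**Definition 1** [Level]
The *level* of a program is the number, 0, 1 or 2, of the constructs (v) and (vi) that it uses. □

## 3 Semantics of infinite P-log

### 3.1 Possible worlds

We keep the translation $\tau$ of Baral et al. (2009). A selection rule becomes a finite disjunction over the range of its attribute, with denials for values outside the dynamic range. An action disables the selection and supplies the value. An observation becomes a denial. Further rules allow each attribute term at most one value.

The result is a countable ground program. An *answer set* is a consistent set $W$ of literals that is minimal among those satisfying the reduct of the program by $W$. This definition applies unchanged to infinite bodies.

For a set $R$ of ground cr-rules, let $\tau(\Pi)+R$ treat the members of $R$ as regular rules and omit the other cr-rules.

**Definition 2** [Possible worlds]
A set $R$ is a *support* if $\tau(\Pi)+R$ has an answer set and $\tau(\Pi)+R'$ has none for any $R'\subsetneq R$. If $R$ is a support and $W$ is an answer set of $\tau(\Pi)+R$, then $W$ is a *possible world* and $(W,R)$ is a *certificate* for it. □

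This is the subset-minimal semantics of CR-Prolog, without preferences. Supports need not be finite.

We adopt the usual well-formedness conditions of P-log. In each possible world, at most one selection rule applies to each attribute term, and at most one pr-atom to each of its values. The causal probabilities form a probability distribution on the dynamic range.

### 3.2 Measures

A *scenario* for a ground attribute term $a$ consists of a selection rule for $a$, a nonempty subset of its range, and a finite set of pr-atoms that together determine a distribution on that subset. There are countably many scenarios.

We say that $a$ is *selected* in $W$ if one of its selection rules applies and no action fixes it. In that case $W$ determines a scenario for $a$.

For each term and each of its scenarios we introduce an independent *switch* with the corresponding distribution. An *outcome* is a setting of all the switches. Let $U$ be the space of outcomes and $\lambda$ the completed product measure on it. A world is *compatible* with $u\in U$ if every selected term has the value shown by the switch for its scenario.

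Formulas are finite conjunctions and disjunctions of extended literals. We identify a formula with the set of interpretations in which it is true.

**Definition 3** [Measurable program]
Let $N_A(u)\in\mathbb N\cup\{\infty\}$ be the number of possible worlds that satisfy $A$ and are compatible with $u$. A program is *measurable* if $N_A$ is $\lambda$-measurable for every formula $A$. We then put

$$\hat\mu(A)=\int N_A\,d\lambda,\qquad\qquad P_\Pi(A)=\hat\mu(A)/\hat\mu(true).$$

The second expression is defined when $0<\hat\mu(true)<\infty$.

The *upper probability* of $A$ is $\lambda\{u:N_A(u)\ge 1\}$, provided this set is measurable. □

When $P_\Pi$ is defined, the monotone class theorem extends it, by the same formula, to a countably additive probability on Borel sets of interpretations. Upper probabilities are those of the credal semantics (Cozman and Mauá 2017). They remain meaningful when outcomes have infinitely many worlds.

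**Definition 4** [Total and categorical programs]
A program is *total* if every outcome is compatible with at least one possible world. It is *categorical* if every outcome is compatible with exactly one. □

**Example 1** [A squirrel that never gives up]
Let the Bayesian squirrel of Baral et al. (2009) search the first of its two patches every day, with $D$ ranging over $nat$.

$$\begin{array}{ll}
random(hidden). & pr(hidden=1)=0.8.\\
random(found(D))\leftarrow hidden=1.\quad & pr(found(D))=0.2.\\
fed\leftarrow found(D). &
\end{array}$$

The program is categorical and has uncountably many possible worlds. Definition 3 gives $P_\Pi(fed)=0.8$. □

**Theorem 1** [Basic properties]
The following hold in ZFC.

1. If all sorts are finite and there are no cr-rules, then $P_\Pi$ is the probability function of finite P-log. (As in the rat example of Baral et al., a term fixed by an action contributes no factor.)
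2. Every program of level 0 is measurable. If it is categorical, its world is a Borel function of the outcome.
3. Let $\Pi$ be a measurable categorical program of any level, without actions. Let $pr_r(a=y\mid_c B)=v$ be one of its ground pr-atoms, and let $K$ be the body of $r$. If $P_\Pi(B\wedge K)>0$, then $P_\Pi(a=y\mid B\wedge K)=v$. □

Part 3 is the coherency property of P-log, stated in terms of conditional probability. Thus the first announced extension, taken alone, behaves as expected.

## 4 The axioms needed for probabilities

Write $L$ for the class of constructible sets, and identify reals with subsets of $\mathbb N$. A real is *random over $L$* if it belongs to no null Borel set coded in $L$. There is no such real if $V=L$, and forcing can add one.

### 4.1 Categorical programs

If Definition 3 fails for a program, one might look for another way to put a measure on its worlds. The next definition asks only that the switches keep their distribution.

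**Definition 5** [Admissible measure]
Let $\Gamma$ be the set of pairs $(u,W)$ such that $W$ is a possible world compatible with $u$. Give it the $\sigma$-algebra generated by the switches and the literals. An *admissible measure* is a countably additive probability on $\Gamma$ under which $u$ has distribution $\lambda$. □

**Theorem 2** [Existence of a probability measure]
Let "program" mean a rational program of level at most 1. The following are equivalent in ZFC.

1. Some real is random over $L$.
2. Every categorical program is measurable.
3. Every total program has an admissible measure.
4. Every categorical program has an admissible measure.

Hence each is independent of ZFC. The equivalence persists if the only selections are fair coin tosses and the programs are restricted to either of these forms:

- one universal condition and no cr-rule;
- one cr-rule, one denial, and otherwise stratified rules without universal conditions. □

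In particular, if $V=L$, there is a program that tosses a sequence of coins and derives exactly one world from each result, although no probability measure on its worlds makes the coins fair and independent.

### 4.2 Programs with several worlds

**Theorem 3** [Measurability of all programs]
In ZFC, every rational program of level at most 1 is measurable if and only if almost every real is random over $L$.

Moreover, there is a program $\Pi$ of level 1, using only fair coins, with the following properties. ZFC proves that each outcome has one or two compatible worlds, and for a certain atom $q$:

- $P_\Pi(q)=1/2$ in $L$;
- $P_\Pi(q)=0$ after a Cohen real is added to $L$;
- $N_q$ is not measurable after a random real is added to $L$. □

These three universes agree on every statement of arithmetic. They therefore agree on the program and on the results of all finite computations with it.

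### 4.3 Combining the two constructs

**Theorem 4** [An inaccessible cardinal is needed]
There is a total program $\Pi_v$ of level 2, with one pr-atom whose value $v$ is a parameter, and an atom $q$, such that the following are equivalent in ZFC.

1. Every program is measurable.
2. For every $v\in(0,1)$, the atom $q$ has an upper probability in $\Pi_v$.
3. Every $\boldsymbol\Sigma^1_3$ set of reals is Lebesgue measurable.

Consequently, ZFC together with "every formula has an upper probability in every program" is consistent if and only if ZFC together with "there is an inaccessible cardinal" is consistent. □

The program $\Pi_v$ may have infinitely many worlds for one outcome. This lower bound therefore concerns upper probabilities, and we do not claim it for the normalized function $P_\Pi$.

### 4.4 Indifference over an infinite range

So far random attributes have had finite ranges. Suppose we also allow

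$$ticket:nat.\qquad random(ticket).$$

The principle of indifference makes all tickets equally likely, which rules out countable additivity. A *lottery* is a finitely additive probability $m$ on all subsets of $\mathbb N$ that vanishes on singletons.

A *lottery program* adds this selection to a program of level 0 in which $ticket$ occurs in no head, and which becomes categorical when any one fact $ticket=k$ is added. Let $W(u,k)$ be the resulting world.

The probability of $A$ ought to be the average of the probabilities obtained when all the other selections are held fixed:

$$P(A)=\int m\{k: W(u,k)\text{ satisfies }A\}\,d\lambda(u).$$

Call $m$ *adequate* if this integrand is measurable for every lottery program and every formula.

**Theorem 5** [Infinite indifference]
A lottery is adequate if and only if it is a *medial limit*, that is, measurable for the completion of every Borel probability on $2^{\mathbb N}$. Hence the existence of an adequate lottery is independent of ZFC. A single stratified program with one real parameter suffices to test adequacy. □

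## 5 A measure that forcing cannot change

The troublesome worlds of Theorems 2 and 3 exist, but they cannot be produced from the outcome by a Borel function on any set of positive measure. This suggests counting only those worlds that can.

**Definition 6** [Witnessed measure]
A *selector* is a Borel function, defined on a Borel subset of $U$, that assigns to each $u$ a certificate of a world compatible with $u$.

For a finite set $G$ of selectors and a Borel set $E$ of interpretations, let $N^G_E(u)$ be the number of distinct worlds in $E$ that members of $G$ assign to $u$. The *witnessed measure* is

$$\nu(E)=\sup_G\int N_E^G\,d\lambda. \qquad\square$$

**Theorem 6** [Properties of the witnessed measure]
Let $\Pi$ be a rational program of level at most 1.

1. $\nu$ is a countably additive measure, possibly infinite. It vanishes on Borel sets that contain no possible world.
2. For every formula $A$, the value $\nu(A)$ is the same in $L$, in the universe, and in every forcing extension.
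3. $\Pi$ is measurable and $\nu(A)=\hat\mu(A)$ for all formulas $A$ in each of these cases:
   - $\Pi$ has level 0;
   - almost every real is random over $L$;
   - $\Pi$ is categorical and remains total after a random real is added.

In particular, if ZFC proves that $\Pi$ is categorical, then ZFC proves that $\Pi$ is measurable and that $P_\Pi=\nu$. □

Forcing can always make almost every real random over $L$. So any definition that is invariant under forcing, and that agrees with Definition 3 in such universes, must agree with $\nu$ on formulas.

Some departure from Definition 3 is unavoidable. For the program of Theorem 3 we have $\nu(q)=0$ in every universe, including $L$.

## 6 Relation with other work

### 6.1 Distribution semantics

Sato (1995) treats definite programs. Riguzzi (2016) proves that queries are measurable for normal programs with function symbols under the well-founded semantics. Grohe and Lindner (2019) prove measurability of Datalog queries on infinite probabilistic databases. Alviano et al. (2023) combine sampling with stable negation, but collect all infinite outcomes into a single event.

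Definition 3 resolves those infinite outcomes, and it keeps the counting and normalization peculiar to P-log. The proof of Theorem 1(3) adapts the link between unique fixed points and consistent probabilities found by Baumeler and Wolf (2016).

### 6.2 Expressive power of logic programs

Marek et al. (1994) and Schlipf (1995) place stable model reasoning at the first level of the analytical hierarchy. Eiter and Gottlob (1997) show that finite disjunctions do not raise it, and this underlies Theorem 1(2). Schlipf (1987) reaches the second level with circumscription, the closest precedent for our use of minimal supports. The semantics of infinite bodies is a special case of that of Truszczyński (2012).

These works concern definability and entailment. Counting worlds requires the one-to-one representation given in Lemma 2.

### 6.3 Set theory

The characterization behind Theorem 3 is Solovay's. Ihoda and Shelah (1989) characterized the measurability of $\Delta^1_2$ sets by the existence of random reals. The equivalence of (1) and (2) in Theorem 2 is the counterpart of their result for programs. Statement (4) is a measure extension property in the tradition of Banach and Kuratowski (1929), and we prove its equivalence directly.

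Theorem 4 rests on Solovay (1970) and Shelah (1984). Theorem 5 rests on Mokobodzki's construction (Meyer 1973) and on Larson (2009). The last sentence of Theorem 6 is an instance of the measurability of provably $\Delta^1_2$ sets, due to Solovay and to Fenstad and Normann (1974).

An independence result in the foundations of machine learning, based on cardinal arithmetic, was given by Ben-David et al. (2019).

## 7 Conclusion and Future Work

Sato's method extends P-log to infinite domains within ZFC as long as the logical part is Answer Set Prolog and random attributes have finite ranges. With minimal repairs or universal conditions, the existence of probabilities is equivalent to assumptions that ZFC does not decide. For rational programs using one of these constructs, the witnessed measure removes the dependence, and a proof of categoricity in ZFC guarantees that the original definition applies.

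We have not determined the exact strength of measurability for categorical programs of level 2. We have also not treated preferences between cr-rules or observations of probability zero.

## Appendix I: Proofs of the theorems

References (F1)–(F8) are to Appendix II. We write $\lambda_0$ for the fair coin measure on $2^{\mathbb N}$. Sets of literals and certificates are coded as reals.

**Lemma 1** [Upper bounds]
The relation "$c$ is a certificate of a world compatible with $u$" is Borel at level 0, $\boldsymbol\Pi^1_1$ at level 1, and $\boldsymbol\Pi^1_2$ at level 2. For rational programs no real parameters are needed. □

**Proof.** Compatibility is a countable Boolean combination of conditions on literals and switches. So is the statement that a set $W'$ satisfies the reduct of $\tau(\Pi)+R$ by $W$. Both are arithmetical for rational programs.

Being an answer set also requires that no proper subset satisfy the reduct. It is therefore a $\Pi^1_1$ property of $(W,R)$.

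Suppose there are no universal conditions, so that every ground rule is finite. Minimality says that, for each $l\in W$, no subset of $W\setminus\{l\}$ satisfies the reduct. By propositional compactness, this holds exactly when some finite part of the reduct is satisfied by no such subset. Being an answer set is then arithmetical.

If there are cr-rules, we must also say that $\tau(\Pi)+R'$ has no answer set for any $R'\subsetneq R$. This is $\Pi^1_1$ without universal conditions and $\Pi^1_2$ with them. □

**Proof of Theorem 1.**

(1) A world $W$ constrains one switch for each selected term. The outcomes compatible with $W$ therefore have measure equal to the product of its causal probabilities. Summing over the finitely many worlds that satisfy $A$ gives the unnormalized probability of finite P-log.

(2) By Lemma 1, the set $\{u:N_A(u)\ge k\}$ is the projection of a Borel set, so it is measurable by (F1). For a categorical program, the map from outcomes to worlds has a Borel graph and is therefore Borel.

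(3) Fix all switches except those of $a$. Consider the worlds that agree with the fixed switches at every selected term other than $a$.

Each such world is compatible with a nonempty set of settings of the switches of $a$. If $a$ is not selected, this set contains all settings. Otherwise it has the form $\{\xi_s=y\}$, where $\xi_s$ is the switch of scenario $s$. By categoricity these sets partition the settings.

The sets $\{\xi_s=y\}$ and $\{\xi_{s'}=y'\}$ intersect whenever $s\ne s'$. So either there is a single world, in which $a$ is not selected, or all the worlds give $a$ the same scenario.

It follows that the event "$a$ is selected with scenario $s$" does not depend on the switches of $a$. Conditional on this event, $a$ has the distribution of $\xi_s$. Finally, $B\wedge K$ is the disjoint union of these events over the scenarios that contain the given pr-atom. Each of those scenarios gives $y$ probability $v$. □

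We now build the programs needed for the lower bounds. A *coin program* has the selection $random(c(N))$, where $c:nat\to boolean$. It may also have a second Boolean sequence $random(d(N))$ with $pr(d(N))=v$. It has no other selections.

Switches that are never used can be ignored, by Fubini's theorem. An outcome is then a real $x$ that records the tosses. A coin program with a unary relation $z$ *realizes* a relation $P$ if the map $W\mapsto(x,z)$ is a bijection from its possible worlds onto $P$.

**Lemma 2** [Representation]

1. Every $\Pi^1_1$ relation is realized by a program with one universal condition and no cr-rule.
2. Every $\Pi^1_1$ relation is realized by a program with one cr-rule, one denial, and otherwise stratified rules without universal conditions.
3. Every $\Pi^1_2$ relation is realized by a program of level 2. □

**Proof.** Any first-order formula $\varphi$ of arithmetic, with additional predicates for given sets, can be evaluated by finitely many stratified rules (Apt and Blair 1990). Addition and multiplication have Horn definitions. Each subformula receives a fresh predicate, defined by conjunction, projection or default negation. We write $[\varphi]$ for the resulting atom.

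Our programs are layered, so their answer sets can be computed one layer at a time (Lifschitz and Turner 1994; for infinite bodies, Harrison and Lifschitz 2016).

Identify finite sequences of numbers with numbers, letting $0$ stand for the empty sequence. By (F2), a $\Pi^1_1$ relation $P$ comes with trees $T(x,z)$, uniformly recursive in $x$ and $z$, such that $P(x,z)$ holds exactly when $T(x,z)$ has no infinite branch.

(1) Use the rules

$$\begin{array}{l}
z(N)\leftarrow not\ z'(N).\qquad z'(N)\leftarrow not\ z(N).\\
good(S)\leftarrow [S\notin T(x,z)].\\
next(S,N)\leftarrow good(S'),\ [S'=S^\frown N].\\
good(S)\leftarrow \forall N\ next(S,N).\\
\leftarrow not\ good(0).
\end{array}$$

The first line produces each $z$ exactly once. Given $x$ and $z$, the next three rules have a least solution.

In that solution, $s$ is good exactly when no infinite branch passes through $s$. Indeed, the set of sequences with no branch through them is closed under the rules. Conversely, a sequence that is not good lies in the tree and has an immediate extension that is not good. Repeating this step gives a branch.

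The denial therefore leaves one world if $P(x,z)$ holds and none otherwise.

(2) Let $I$ range over $\{1,\dots,5\}$ and write $R_i=\{n:pick(i,n)\}$. Use

$$pick(I,N)\stackrel{+}{\leftarrow}.\qquad z(N)\leftarrow pick(3,N).\qquad \leftarrow not\ [\theta].$$

Here $\theta$ is the conjunction of two arithmetical conditions:

- (a) $R_1=x$, $R_2=\mathbb N\setminus x$ and $R_4=\mathbb N\setminus R_3$;
- (b) either $R_5=\mathbb N$, or $R_5$ is an infinite set of pairwise comparable nodes of $T(x,z)$.

The coins may fall in any way. So a set $R$ of ground cr-rules yields an answer set exactly when it satisfies $\theta$ with $x=R_1$, and that answer set is unique. By (a), two such sets are comparable under inclusion only if they have the same $x$ and $z$.

If $T(x,z)$ has no infinite branch, the only choice is $R_5=\mathbb N$, and it gives a support.

If the tree has an infinite branch, every choice allowed by (b) properly contains another. This is because $\mathbb N$ properly contains the branch, and an infinite chain remains one when an element is removed. So there is no support with this $x$ and $z$.

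(3) Write $\neg P(x,z)$ as $\exists w\,Q(x,z,w)$, where $Q$ is $\Pi^1_1$. Let $M$ consist of the rules of part (1) for $Q$, guessing $w$ and reading $x$ and $z$ as inputs. Then $M$ has an answer set exactly when $P(x,z)$ fails.

In the program of part (2), replace (b) by "$R_5$ is infinite". Add the rule

$$test\leftarrow not\ pick(5,N),$$

and add $M$ with $test$ inserted into every body.

If $R_5=\mathbb N$, then $M$ is inactive and there is exactly one answer set. Any other infinite $R_5$ yields an answer set exactly when $P(x,z)$ fails.

Hence, if $P(x,z)$ holds, there is one support with this $x$ and $z$, and it gives one world. If $P(x,z)$ fails, all infinite sets $R_5$ are allowed and none is minimal. □

For a relation $P$, let $P^+(x,z)$ say that either $z=\emptyset$, or $z=\{0\}\cup\{n+1:n\in z'\}$ for some $z'$ with $P(x,z')$. If $P$ is $\Pi^1_1$ or $\Pi^1_2$, so is $P^+$.

Let $\Pi(P)$ be a program realizing $P^+$, together with the rule $q\leftarrow z(0)$. For each outcome $x$, this program has one world without $q$, and one world with $q$ for each $z'$ satisfying $P(x,z')$.

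**Lemma 3** [Transfer]
Let $h$ be a Borel map between Polish spaces that carries a Borel probability $\pi$ to $\rho$. If $h^{-1}(S)$ is $\pi$-measurable, then $S$ is $\rho$-measurable. □

**Proof.** Choose Borel subsets of $h^{-1}(S)$ and of its complement whose measures sum to 1. Their images are analytic subsets of $S$ and of its complement. The $\rho$-measures of these images also sum to 1. □

For every program there is a Borel map $h:2^{\mathbb N}\to U$ that carries $\lambda_0$ to $\lambda$: split the digits into countably many uniform variables, and use one for each switch. For a rational program, $h$ and $\lambda$ are coded in $L$.

For such a program, call $u\in U$ *random* if it avoids every $\lambda$-null Borel set coded in $L$. The map $h$ sends reals random over $L$ to random outcomes.

**Lemma 4** [Borel witnesses]
Let $U$ be the outcome space of a rational program and let $C(u,c)$ be a $\Pi^1_1$ relation. There are a Borel set $B$ and a Borel function $g$, both coded in $L$, with the following properties in the universe and in every forcing extension.

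1. $C(u,g(u))$ holds for all $u\in B$.
2. Every random $u$ that satisfies $\exists c\,C(u,c)$ belongs to $B$.
3. If some real is random over $L$ and every $u$ satisfies $\exists c\,C(u,c)$, then $\lambda(B)=1$. □

**Proof.** Work first in $L$. For each Borel function $f$, the set $D_f=\{u:C(u,f(u))\}$ is coanalytic. So there are Borel sets

$$B_f\subseteq D_f\subseteq B'_f\qquad\text{with}\qquad\lambda(B'_f\setminus B_f)=0.$$

Choose countably many functions $f_n$ such that $B=\bigcup_n B_{f_n}$ has the largest possible measure. Then $B'_f\setminus B$ is null for every $f$. For $u\in B$, put $g(u)=f_n(u)$, where $n$ is least with $u\in B_{f_n}$.

The displayed inclusions are $\Pi^1_2$ statements about the codes. By (F3) they remain true outside $L$. This proves (1).

Suppose $u$ is random and has a witness $c$. By (F3) it has a witness in $L[u]$. By (F5) that witness is $f(u)$ for some Borel $f$ coded in $L$. Hence $u\in B'_f$. Since $u$ avoids the null set $B'_f\setminus B$, it lies in $B$. This proves (2).

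For (3), let $r$ be random over $L$ and suppose that $\lambda(B)<1$. By the zero-one law, almost every real differs in only finitely many digits from a member of $h^{-1}(U\setminus B)$. The set of such reals is coded in $L$, so it contains $r$.

Thus some finite modification $r'$ of $r$ has $h(r')\notin B$. But $r'$ is random over $L$, so $h(r')$ is a random outcome. This contradicts (2). □

**Proof of Theorem 2.**

*(1) implies (2) and (3).* Let $\Pi$ be total. Lemmas 1 and 4 give a selector defined almost everywhere. Write $W(u)$ for the world it selects. The image of $\lambda$ under $u\mapsto(u,W(u))$ is an admissible measure.

If $\Pi$ is categorical, then $N_A$ agrees almost everywhere with the indicator of the Borel set $\{u:W(u)\in A\}$. So $\Pi$ is measurable.

*Each of (2) and (3) implies (4).* For (3) this is immediate. Under (2), the map sending $u$ to its unique world is measurable, and we again take the image of $\lambda$.

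*(4) implies (1).* Let $Q(x,z)$ say that:

- $z$ codes a well-founded extensional relation on $\mathbb N$ that satisfies the sentence $\sigma$ of (F4);
- some real of this structure codes a null $G_\delta$ set containing $x$.

Here a code for a null $G_\delta$ set is a list of open sets whose $n$th member has measure at most $2^{-n}$.

Well-foundedness is $\Pi^1_1$ and the other requirements are arithmetical. So $Q$ is $\Pi^1_1$. The structures in question are copies of the countable limit stages $L_\delta$. Hence $\exists z\,Q(x,z)$ holds exactly when $x$ is not random over $L$.

Uniformize $Q$ by (F2), and let $\Pi^*$ realize the result with fair coins. Either part (1) or part (2) of Lemma 2 may be used. If no real is random over $L$, then $\Pi^*$ is categorical. It remains to show that $\Pi^*$ has no admissible measure.

Suppose it has one. Its image under $(u,W)\mapsto(x,z)$ is a Borel probability $\rho$ on pairs of reals. The first marginal of $\rho$ is $\lambda_0$, and every Borel set disjoint from $Q$ is $\rho$-null.

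The pairs in which $z$ codes an ill-founded relation form an analytic set disjoint from $Q$. This set is $\rho$-measurable and all its Borel subsets are null, so it is null. There is therefore a Borel set $H$ with $\rho(H)=1$ on which $z$ is always well-founded. By boundedness (F1), the ranks of these relations lie below a countable ordinal $\alpha$.

Let $Z$ be the union of the null $G_\delta$ sets coded in $L_\alpha$. Since $L_\alpha$ is countable, $Z$ is Borel and $\lambda_0(Z)=0$.

If $(x,z)\in H\cap Q$, then $z$ codes some $L_\delta$ with $\delta\le\alpha$, and so $x\in Z$. The Borel set $H\setminus(Z\times2^{\mathbb N})$ is therefore disjoint from $Q$, and hence null. This gives

$$\lambda_0(Z)=\rho(Z\times2^{\mathbb N})=1,$$

a contradiction. □

**Proof of Theorem 3.** Suppose almost every real is random over $L$. Take a conull Borel set of such reals. Its image under $h$ is analytic and conull, so almost every outcome is random.

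Apply Lemma 4 to the relation

> $c$ lists certificates of $k$ distinct worlds that satisfy $A$ and are compatible with $u$.

This relation is $\Pi^1_1$ by Lemma 1. It follows that $\{u:N_A(u)\ge k\}$ differs from a Borel set by a null set. So every rational program of level at most 1 is measurable.

Conversely, let $S$ be a $\Sigma^1_2$ set. By (F2) it is the projection of a $\Pi^1_1$ relation $P$ that provably has at most one $z$ for each $x$. In the fair coin program $\Pi(P)$ we have

$$N_q=1_S,\qquad N_{true}=1+1_S.$$

If all such programs are measurable, so are all $\Sigma^1_2$ sets. By (F5), almost every real is then random over $L$.

For the last assertion, take $S=2^{\mathbb N}\cap L$, which is $\Sigma^1_2$ by (F4). When $S$ is measurable,

$$P_{\Pi(P)}(q)=\frac{\lambda_0(S)}{1+\lambda_0(S)}.$$

In $L$ the set $S$ contains every real. The other two cases follow from (F6). □

The next two proofs use one biased coin to pass a real parameter to a program. For a sequence $d$ of tosses, let $e(d)$ be the real formed by the even-numbered binary digits of its upper limiting frequency. This operation is arithmetical.

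Given a real $e$, choose $v\in(0,1)$ whose even-numbered digits are those of $e$ and whose odd-numbered digits alternate between 0 and 1. This $v$ has a unique binary expansion. If $pr(d(N))=v$, the strong law of large numbers gives $e(d)=e$ almost surely.

**Proof of Theorem 4.** By (F2) there is a $\Pi^1_2$ relation $P_0$ such that the sets

$$S_e=\{c:\exists z\,P_0(e,c,z)\}$$

include all $\boldsymbol\Sigma^1_3$ sets of reals. For an outcome $x=(c,d)$, let $P(x,z)$ be $P_0(e(d),c,z)$. Let $\Pi_v$ be $\Pi(P)$, with fair coins $c$ and with $pr(d(N))=v$.

Clearly (1) implies (2).

Assume (2), fix $e$, and choose $v$ as above. Up to a null set, $\{N_q\ge1\}$ is $S_e\times2^{\mathbb N}$. By Fubini's theorem, $S_e$ is measurable. This proves (3).

Assume (3). For any program, Lemma 1 shows that $\{N_A\ge k\}$ is $\boldsymbol\Sigma^1_3$, and so is its preimage under $h$. Lemma 3 gives (1).

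The statement that all formulas have upper probabilities follows from (1) and implies (2). It is therefore equivalent to (3), and (F7) gives its consistency strength. □

**Proof of Theorem 5.** By Theorem 1(2), the map $u\mapsto\{k:W(u,k)\in A\}$ is Borel. A medial limit is measurable for the image of $\lambda$ under this map. So every medial limit is adequate.

For the converse, regard a real $e$ as a code for numbers $p_s\in[0,1]$, one for each finite binary string $s$. Split the fair tosses $c$ into the binary expansions of independent uniform variables $t_0,t_1,\dots$.

Define a real $F(e,c)$ one digit at a time. If its first $k$ digits form the string $s$, its next digit is 1 exactly when $t_k<p_s$. This operation is arithmetical.

Let $\rho$ be any Borel probability on $2^{\mathbb N}$. Take $p_s$ to be the conditional $\rho$-probability of a 1 after $s$, or 0 if $s$ has probability zero. Then $F(e,c)$ has distribution $\rho$.

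Consider the stratified lottery program with coins $c$ and $d$ and the rule

$$q\leftarrow ticket=K,\ [K\in F(e(d),c)].$$

Its integrand for $q$ is $m(F(e(d),c))$. For a suitable $v$, the argument of $m$ has distribution $\rho$. If $m$ is adequate, Lemma 3 shows that each set $\{X:m(X)>t\}$ is $\rho$-measurable. So $m$ is a medial limit. Independence follows from (F8). □

**Proof of Theorem 6.**

(1) For a fixed $G$, the map $E\mapsto\int N^G_E\,d\lambda$ is a finite measure that vanishes on sets without possible worlds. These measures increase with $G$, so they form a directed family. The supremum of a directed family of measures is a measure.

(2) By Lusin's theorem (F1), the supremum is unchanged if we use only selectors with compact graphs. For rational $t$, the inequality $\nu(A)>t$ then says that there are finitely many compact sets such that:

- each is the graph of a function;
- each is contained in the certificate relation;
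- the associated integral exceeds $t$.

The first and third conditions are Borel in the codes of these sets, by definitions without parameters. The second is $\Pi^1_1$ by Lemma 1. The whole statement is $\Sigma^1_2$, so it is absolute by (F3).

(3) For a measurable program, $\nu(A)\le\hat\mu(A)$ is immediate.

In the first two cases, $\Pi$ is measurable by Theorems 1 and 3. For each $j$ there are $j$ selectors that pick distinct worlds satisfying $A$ at almost every point of $\{N_A\ge j\}$. At level 0 this follows from the selection theorem in (F1). In the second case it follows from Lemma 4, as in the proof of Theorem 3.

Taking all these selectors for $j\le k$ gives

$$\nu(A)\ge\int\min(N_A,k)\,d\lambda.$$

Letting $k$ grow gives equality.

In the third case, apply Lemma 4 to the certificate relation. Part (3) of that lemma, used in the forcing extension, gives $\lambda(B)=1$. The measure of a coded Borel set is absolute, so $g$ is defined almost everywhere in the original universe too. By categoricity, $N_A=N_A^{\{g\}}$ almost everywhere. Hence $\Pi$ is measurable and $\nu(A)=\hat\mu(A)$.

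Finally, a theorem of ZFC holds in every forcing extension. So provable categoricity implies the third case. □

## Appendix II: Background from set theory

A relation on reals is $\Sigma^1_1$ if it is obtained from an arithmetical relation by an existential quantifier over reals. The $\Pi^1_n$ relations are the complements of the $\Sigma^1_n$ relations, and the $\Sigma^1_{n+1}$ relations are the projections of the $\Pi^1_n$ relations. Boldface symbols allow real parameters. The $\boldsymbol\Sigma^1_1$ sets are called analytic.

**(F1)** Fix a Borel probability on a Polish space (Kechris 1995).

- Analytic sets are measurable.
- A total function with a Borel graph is Borel.
- A Borel relation has a Borel choice function defined almost everywhere on its projection (Jankov and von Neumann).
- A Borel function is continuous on compact sets that exhaust its domain up to arbitrarily small measure (Lusin).
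- An analytic set of well-founded relations on $\mathbb N$ has ranks bounded by a countable ordinal.

**(F2)** Every $\Pi^1_1$ relation says that a tree, uniformly recursive in its arguments, has no infinite branch. Every $\Pi^1_1$ relation $Q(x,z)$ contains a $\Pi^1_1$ relation with the same projection and at most one $z$ for each $x$, provably in ZFC (Kondô and Addison). For each $n$ there is a $\Sigma^1_n$ relation whose sections are all the $\boldsymbol\Sigma^1_n$ sets of reals (Moschovakis 1980).

**(F3)** $\Sigma^1_2$ and $\Pi^1_2$ statements are absolute between the universe and any inner model that contains their parameters, and also between the universe and its forcing extensions (Shoenfield; Jech 2003, Chapter 25).

**(F4)** There is a sentence $\sigma$ whose transitive set models are exactly the sets $L_\delta$ with $\delta$ a limit ordinal. Each constructible real belongs to a countable such set. The set of constructible reals is $\Sigma^1_2$ (Jech 2003, Chapters 13 and 25).

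**(F5)** Suppose $u$ is random over $L$ for a Borel probability coded in $L$. Then every real of $L[u]$ is $f(u)$ for some Borel function $f$ coded in $L$. All $\Sigma^1_2$ sets are Lebesgue measurable if and only if almost every real is random over $L$ (Solovay; Jech 2003, Chapter 26).

**(F6)** After a Cohen real is added, the old reals form a null set. After a random real is added, they form a nonmeasurable set (Bartoszyński and Judah 1995). After the constructible reals are made countable by forcing, almost every real is random over $L$.

**(F7)** If ZFC with an inaccessible cardinal is consistent, then so is ZFC with all projective sets Lebesgue measurable (Solovay 1970). If all $\boldsymbol\Sigma^1_3$ sets are Lebesgue measurable, then $\omega_1$ is inaccessible in $L$ (Shelah 1984).

**(F8)** The continuum hypothesis implies that medial limits exist (Mokobodzki; see Meyer 1973). The Filter Dichotomy, which is consistent with ZFC, implies that they do not (Larson 2009).

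## References

Alviano, M., Lanzinger, M., Morak, M. and Pieris, A. 2023. Generative Datalog with stable negation. In *Proc. PODS*. arXiv:2206.12247.

Apt, K. and Blair, H. 1990. Arithmetic classification of perfect models of stratified programs. *Fundamenta Informaticae* 13.

Balduccini, M. and Gelfond, M. 2003. Logic programs with consistency-restoring rules. In *AAAI Spring Symposium on Logical Formalization of Commonsense Reasoning*.

Banach, S. and Kuratowski, K. 1929. Sur une généralisation du problème de la mesure. *Fundamenta Mathematicae* 14.

Baral, C., Gelfond, M. and Rushton, N. 2009. Probabilistic reasoning with answer sets. *Theory and Practice of Logic Programming* 9. arXiv:0812.0659.

Bartoszyński, T. and Judah, H. 1995. *Set Theory: On the Structure of the Real Line*. A K Peters.

Baumeler, Ä. and Wolf, S. 2016. Device-independent test of causal order and relations to fixed-points. *New Journal of Physics* 18.

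Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A. and Yehudayoff, A. 2019. Learnability can be undecidable. *Nature Machine Intelligence* 1.

Cozman, F. and Mauá, D. 2017. On the semantics and complexity of probabilistic logic programs. *Journal of Artificial Intelligence Research* 60.

Eiter, T. and Gottlob, G. 1997. Expressiveness of stable model semantics for disjunctive logic programs with functions. *Journal of Logic Programming* 33.

Fenstad, J. and Normann, D. 1974. On absolutely measurable sets. *Fundamenta Mathematicae* 81.

Grohe, M. and Lindner, P. 2019. Infinite probabilistic databases. arXiv:1904.06766.

Harrison, A. and Lifschitz, V. 2016. Stable models for infinitary formulas with extensional atoms. *Theory and Practice of Logic Programming* 16.

Ihoda, J. and Shelah, S. 1989. $\Delta^1_2$-sets of reals. *Annals of Pure and Applied Logic* 42.

Jech, T. 2003. *Set Theory*, third edition. Springer.

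Kechris, A. 1995. *Classical Descriptive Set Theory*. Springer.

Larson, P. 2009. The filter dichotomy and medial limits. *Journal of Mathematical Logic* 9.

Lifschitz, V. and Turner, H. 1994. Splitting a logic program. In *Proc. ICLP*.

Marek, V., Nerode, A. and Remmel, J. 1994. The stable models of a predicate logic program. *Journal of Logic Programming* 21.

Meyer, P.-A. 1973. Limites médiales, d'après Mokobodzki. In *Séminaire de Probabilités VII*.

Moschovakis, Y. 1980. *Descriptive Set Theory*. North-Holland.

Riguzzi, F. 2016. The distribution semantics for normal programs with function symbols. *International Journal of Approximate Reasoning* 77.

Sato, T. 1995. A statistical learning method for logic programs with distribution semantics. In *Proc. ICLP*.

Schlipf, J. 1987. Decidability and definability with circumscription. *Annals of Pure and Applied Logic* 35.

Schlipf, J. 1995. The expressive powers of the logic programming semantics. *Journal of Computer and System Sciences* 51.

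Shelah, S. 1984. Can you take Solovay's inaccessible away? *Israel Journal of Mathematics* 48.

Solovay, R. 1970. A model of set-theory in which every set of reals is Lebesgue measurable. *Annals of Mathematics* 92.

Truszczyński, M. 2012. Connecting first-order ASP and the logic FO(ID) through reducts. In *Correct Reasoning*, LNCS 7265. Springer.
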